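# A Short Proof That Truncation Is Asymptotically Optimal Against Sparse Attacks

Claude

*Autonomous unpublished manuscript*

***Abstract*—An adversary who may overwrite a few coordinates of the input defeats every linear classifier. Beliaev, Delgosha, Hassani, and Pedarsani proved that, for Gaussian mixtures with diagonal covariance, truncating the inner product is an asymptotically optimal remedy. We give a short, self-contained proof of their theorem. It uses a single vector, obtained by clipping the mean at a fixed height. The adversary can imitate the mixture with this clipped mean, and the truncated classifier with the same vector as its weights nearly attains the Bayes error of that mixture. The proof also reduces the gap between the two tolerable budgets from a factor of order $\log^2 d$ to $2+2\sqrt{2\log d}$, uniformly in the target error.**

***Index Terms*—Robust classification, sparse attack, truncation, Gaussian mixture, coupling.**

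## I. Introduction

Accurate classifiers can often be misled by small, deliberate changes to their inputs [1]. In a *sparse attack*, the change is small in the sense that it affects at most $k$ of the $d$ coordinates. The new values are unrestricted, so one corrupted coordinate can dominate a linear score. A natural defense is *truncation*, which discards the $k$ largest and $k$ smallest terms of the score before adding the rest.

Beliaev, Delgosha, Hassani, and Pedarsani [2, Theorem 2] showed that this defense loses almost nothing in the Gaussian mixture setting. With optimized weights, it tolerates the same power of $d$ corruptions as the best classifier of any kind, up to vanishing terms. This paper gives a simpler proof of that result. Its contributions are the following:

- We derive the attack and the defense from the same clipped vector. A one-line identity makes the two error bounds have the same main term.
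- We prove the full theorem without using any earlier result on robust classification. Besides the Bayes error of a Gaussian mixture, the tools are a one-dimensional coupling, Chebyshev's inequality, and a Gaussian tail bound.
- We obtain smaller vanishing terms, on a wider range of target errors.

Section II describes earlier work, and Section III fixes the model. Section IV constructs the classifier, and Section V states the theorem. Section VI explains what has been simplified. The complete proof is in Appendix A.

## II. Related Work

The closest work is [2], which contains the only earlier proof of the theorem known to us. That proof sorts the coordinates by signal-to-noise ratio and gives weight zero to the strongest ones, with a cutoff determined by the target error. It uses three lemmas of its own and two results of Delgosha, Hassani, and Pedarsani [3]: a perturbation bound for truncated inner products, and a lower bound from a randomized attack that erases the signal on a set of coordinates. We keep the plan of comparing an attack with a defense, and the union bound on the largest noise coordinate.

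Two further ingredients appear in other papers by the authors of [3]. Maximal couplings are used to construct sparse attacks in [4]. The minimum of a truncated sum over an $\ell_0$–ball is computed in [5]. We prove the short special cases that we need.

The idea of obtaining both sides of a minimax problem from one least favorable model is classical; see Huber [6]. The clipped vector is the least favorable signal for matched filtering under $\ell_1$ uncertainty, a problem studied by Verdú and Poor [7]. Bhagoji, Cullina, and Mittal [8] solve the Gaussian problem for symmetric *convex* perturbation sets by moving the mean as close to the origin as possible, and identity (3) below is the $\ell_1$ case of their optimality condition. Their result does not cover the nonconvex $\ell_0$–ball. What we add is the observation that the solution of the $\ell_1$ problem controls both sides of the $\ell_0$ problem.

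## III. Problem Setup

Let $d\ge2$. The label $y$ is uniform on $\{\pm1\}$, and given $y$, the input is $x\sim\mathcal N(y\mu,\Sigma)$, where $\Sigma=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$ and all $\sigma_i>0$. Write $v:=\Sigma^{-1/2}\mu$, and let $\bar\Phi$ be the standard normal tail function. Without an adversary, the smallest possible error is the Bayes error $\bar\Phi(\|v\|_2)$, and a linear classifier attains it. As in [2], we normalize $\|v\|_2=1$.

Let $\mathcal B_0(x,k)$ be the set of vectors that differ from $x$ in at most $k$ coordinates. The robust error of a measurable classifier $\mathcal C:\mathbb R^d\to\{\pm1\}$ and the optimal robust error are

$$
\mathcal L(\mathcal C,k):=\mathbb P\big(\exists\,x'\in\mathcal B_0(x,k):\ \mathcal C(x')\ne y\big),
\qquad
\mathcal L^*(k):=\inf_{\mathcal C}\mathcal L(\mathcal C,k).
$$

Throughout, $\log$ is the natural logarithm, and

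$$
\rho:=\sqrt{2\log d},\qquad R:=2(1+\rho).
$$

## IV. The Proposed Classifier

### A. Truncation

Write $u_{(1)}\le\dots\le u_{(d)}$ for the sorted entries of $u\in\mathbb R^d$. For weights $w\in\mathbb R^d$ and an integer $0\le k\le d/2$, put $u_i=w_ix_i$ and define

$$
\langle w,x\rangle_k:=\sum_{i=k+1}^{d-k}u_{(i)},
\qquad
\mathcal C_w^{(k)}(x):=\operatorname{sgn}\langle w,x\rangle_k .
$$

Ties may be broken arbitrarily. Optimizing the weights, which is the idealized form of adversarial training in [2], gives the error

$$
\mathcal L^{\rm Trunc}(k):=\inf_w\mathcal L\big(\mathcal C_w^{(k)},k\big).
$$

### B. Clipping

Multiplying each coordinate $i$ by $\pm1/\sigma_i$ maps $\ell_0$–balls onto $\ell_0$–balls, and these factors can be absorbed into the weights. So neither $\mathcal L^*$ nor $\mathcal L^{\rm Trunc}$ changes, and we assume from now on that

$$
\Sigma=I,\qquad \mu=v,\qquad 0\le v_i\le1. \tag{1}
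$$

The *clipping* of $v$ at height $t\ge0$ is the vector $w$ with

$$
w_i:=\min(v_i,t). \tag{2}
$$

Since $w_i=t$ wherever $v_i-w_i$ is nonzero,

$$
\langle w,v-w\rangle=t\,\|v-w\|_1. \tag{3}
$$

Our classifier is $\mathcal C_w^{(k)}$ with these weights. To compete with a classifier that tolerates budget $K$, we will choose $t$ so that $\|v-w\|_1=K$.

## V. Theoretical Framework

For a target error $\bar\Phi(1)\le\varepsilon<1/2$, define the tolerable budgets

$$
k^{\rm Trunc}(\varepsilon):=\sup\{k:\mathcal L^{\rm Trunc}(k)\le\varepsilon\},
\qquad
k^*(\varepsilon):=\sup\{k:\mathcal L^*(k)\le\varepsilon\},
$$

and their exponents $\alpha^{\rm Trunc}(\varepsilon):=\log_dk^{\rm Trunc}(\varepsilon)$ and $\alpha^*(\varepsilon):=\log_dk^*(\varepsilon)$. As in the proof in [2], budgets are nonnegative real numbers. A budget $k$ acts through $\lfloor k\rfloor$, both in the attack and in the truncation. Both suprema therefore lie in $[1,d]$.

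**Theorem 1.** *For $\bar\Phi(1)+1/\sqrt{2\log d}\le\varepsilon<1/2$,*

$$
\alpha^*(\varepsilon)\ \ge\ \alpha^{\rm Trunc}(\varepsilon)\ \ge\ \alpha^*(\varepsilon-c_1)-c_2, \tag{4}
$$

*where*

$$
c_1=\frac1\rho=\frac1{\sqrt{2\log d}},
\qquad
c_2=\log_dR=\frac{\log\big(2+2\sqrt{2\log d}\big)}{\log d}.
$$

*In particular, $c_1$ and $c_2$ are independent of $\mu$, $\Sigma$, and $\varepsilon$, and tend to zero as $d\to\infty$.*

This contains [2, Theorem 2], which asserts (4) on the smaller range $\bar\Phi(1)+1/\log d+\sqrt{2/\log d}<\varepsilon<1/2$. The proof there gives $c_1=1/\log d+\sqrt{2/\log d}$, and a value of $c_2$ that depends on $\varepsilon$ and is at least $\log_d(16\log^2d)$.

*Remark (integer budgets):* If the tolerable budgets are defined as maxima over integers, the same proof gives $k^{\rm Trunc}(\varepsilon)\ge\lfloor k^*(\varepsilon-c_1)/R\rfloor$. Whenever the logarithms in (4) are defined, $k^{\rm Trunc}(\varepsilon)\ge1$, and hence $k^*(\varepsilon-c_1)/R<k^{\rm Trunc}(\varepsilon)+1\le2k^{\rm Trunc}(\varepsilon)$. So (4) then holds with $c_2=\log_d(2R)$.

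## VI. Discussion and Conclusion

The simplification comes from clipping the strong coordinates instead of deleting them. After deletion, the adversary's effect on the score remains as an error term inside $\bar\Phi$. To control it, [2] converts the target error into a cutoff index, compares the norms of the coordinates on the two sides of that index, and applies a Lipschitz estimate whose resulting bound deteriorates as $\varepsilon\to1/2$.

With clipping, all of these steps disappear. By (3), the clipped-off signal contributes exactly $tK$ to the mean score. With high probability, corruption and truncation together remove at most $tkR$. For $k\le K/R$ the first quantity covers the second, and what remains is the Bayes score of the mixture with mean $w$. That is the same mixture that an adversary with budget $K$ can imitate.

Like the original theorem, the result concerns diagonal covariance and weights chosen with knowledge of the distribution. Learning the weights from samples is studied in [5].

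## Appendix A
## Proof of Theorem 1

We work under (1). The proof has one lemma for the attack and one for the defense. We state them, deduce the theorem, and then prove them.

**Lemma 1.** *If $K>0$ and $w\in\mathbb R^d$ satisfies $\|v-w\|_1\le K$, then*

$$
\bar\Phi(\|w\|_2)\le\mathcal L^*(K)+\frac{10}{9K}.
$$

**Lemma 2.** *If $w$ is the clipping of $v$ at height $t>0$, and $k\ge0$ is an integer with $kR\le\|v-w\|_1$, then*

$$
\mathcal L\big(\mathcal C_w^{(k)},k\big)\le\bar\Phi(\|w\|_2)+\frac{2}{5\rho}.
$$

*Proof of Theorem 1:* The first inequality in (4) holds because $\mathcal L^*\le\mathcal L^{\rm Trunc}$. For the second, it suffices to show that

$$
\mathcal L^*(K)\le\varepsilon-1/\rho
\quad\Longrightarrow\quad
\mathcal L^{\rm Trunc}(K/R)\le\varepsilon,
$$

and then take the supremum over $K$ and apply $\log_d$.

If $K<R$, then $\lfloor K/R\rfloor=0$, and the linear Bayes classifier has error $\bar\Phi(1)\le\varepsilon$. So assume $K\ge R>2\rho$. Let $t\ge0$ be the least height whose clipping $w$ satisfies $\|v-w\|_1\le K$. It exists because $\|v-w\|_1$ is continuous in $t$ and vanishes at $t=1$. By Lemma 1,

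$$
\bar\Phi(\|w\|_2)\le\varepsilon-\frac1\rho+\frac5{9\rho}<\varepsilon-\frac2{5\rho}. \tag{5}
$$

This is less than $1/2$, so $w\ne0$ and $t>0$. Minimality of $t$ then forces $\|v-w\|_1=K$. Lemma 2 with $k=\lfloor K/R\rfloor$, together with (5), gives $\mathcal L(\mathcal C_w^{(k)},k)<\varepsilon$. ∎

*Proof of Lemma 1:* The minimum of the densities of $\mathcal N(v_i,1)$ and $\mathcal N(w_i,1)$ has integral $2\bar\Phi(|v_i-w_i|/2)$. This is at least $1-\frac25|v_i-w_i|$, since the standard normal density is below $2/5$. Couple $a_i\sim\mathcal N(v_i,1)$ and $b_i\sim\mathcal N(w_i,1)$ so that they agree on this common mass. Then

$$
\mathbb P(a_i\ne b_i)\le\tfrac25|v_i-w_i|.
$$

Take the pairs $(a_i,b_i)$ independent of each other and of $y$. The number $N$ of indices with $a_i\ne b_i$ is a sum of independent indicators, so $\operatorname{Var}N\le\mathbb EN\le2K/5$. By Chebyshev's inequality,

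$$
\mathbb P(N>K)\le\frac{2K/5}{(3K/5)^2}=\frac{10}{9K}.
$$

The pair $(ya,y)$ has the distribution of the data. The pair $(yb,y)$ follows the mixture with mean $w$, whose Bayes error is $\bar\Phi(\|w\|_2)$. When $N\le K$, we have $yb\in\mathcal B_0(ya,K)$. Hence every classifier $\mathcal C$ satisfies

$$
\bar\Phi(\|w\|_2)\le\mathbb P\big(\mathcal C(yb)\ne y\big)\le\mathcal L(\mathcal C,K)+\frac{10}{9K}.\qquad∎
$$

*Proof of Lemma 2:* Note that $w\ne0$, and that the classifier is defined because $2k\le kR\le\|v\|_1\le d$. Put $a:=yx\sim\mathcal N(v,I)$. Since $v_i\le1$, the event $E:=\{\max_ia_i\le1+\rho\}$ fails with probability at most

$$
d\,\bar\Phi(\rho)\le\frac{d\,e^{-\rho^2/2}}{\sqrt{2\pi}\,\rho}\le\frac2{5\rho}. \tag{6}
$$

Suppose that $E$ holds, and let $x'\in\mathcal B_0(x,k)$. Set $u_i:=yw_ix_i$ and $u_i':=yw_ix_i'$. At most $i-1$ entries of $u$ are smaller than $u_{(i)}$, so at most $i-1+k$ entries of $u'$ are. Thus $u'_{(i+k)}\ge u_{(i)}$ for $i\le d-k$. Also, each $u_i=w_ia_i$ is at most $t(1+\rho)=tR/2$, because $0\le w_i\le t$. Since truncation commutes with a global change of sign,

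$$
y\langle w,x'\rangle_k
=\sum_{i=k+1}^{d-k}u'_{(i)}
\ \ge\ \sum_{i=1}^{d-2k}u_{(i)}
\ \ge\ \langle w,a\rangle-tkR
\ \ge\ \langle w,\,a-(v-w)\rangle.
$$

The last step uses $kR\le\|v-w\|_1$ and identity (3).

The final expression does not depend on $x'$. So a successful attack requires that $E$ fail or that $\langle w,a-(v-w)\rangle\le0$. As $a-(v-w)\sim\mathcal N(w,I)$, the latter event has probability exactly $\bar\Phi(\|w\|_2)$. Adding (6) proves the lemma. ∎
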